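# Exact Depth Limits of Labeling-Trick GNNs for OOD Link Prediction in Larger Test Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how accurately labeling-trick graph neural networks (GNNs) can predict links out of distribution (OOD), when test graphs are much larger than training graphs. These networks converge to a continuous limit on graphon random graphs. We prove that at depth $T$ the best mean squared error that this limit can guarantee for every query node of a stochastic block model is exactly

$$R_T^*=\frac{1}{4\big(1+\sqrt{\lfloor T/2\rfloor}\big)^2}.$$

This is the minimax error for estimating the bias of a coin from $\lfloor T/2\rfloor$ tosses. An explicit attention network approaches it. The lower bound is a block model that defeats all depth-$T$ networks at once, whatever their width, Lipschitz constants or training. By contrast, four layers of pairwise message passing with pooling recover that block model exactly.

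## 1 Introduction

Link prediction asks how likely two nodes are to be joined by an edge. A predictor is often trained on a small graph and then used on a much larger one. Zhou, Kutyniok and Ribeiro [1] formalized this OOD task on graphon random graphs.

*Node embeddings.* They showed that structural node embeddings computed by message passing eventually confuse isomorphic blocks of a stochastic block model (SBM). Link predictors built on such embeddings can therefore fail OOD.

*Pairwise embeddings.* They then introduced a network that passes messages between node pairs. They studied its convergence and showed that the graphon is a fixed point of one instance of its limit. They left open whether existing pairwise methods can perform the task. Among these are the labeling trick [2, 3] and conditional message passing [4, 5], which mark one or both endpoints and run an ordinary GNN.

This work asks: *Does the positive result of [1] extend to labeled networks, or does the negative one? What is the best error achievable at a given depth?*

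**Contributions.**

1. We give a depth-$T$ labeled network whose error approaches at most $R_T^*\sim 1/(2T)$ on every graphon, without rank or smoothness assumptions (Theorem 2).
2. We construct SBMs on which no depth-$T$ labeled network does better (Theorem 3 and Corollary 1). In the worst case, two layers are worth one toss of a coin whose bias is the link probability.
3. The hard query nodes in these SBMs are rare. For uniformly random pairs we prove a weaker lower bound, of order $T^{-3}$ (Theorem 4).
4. With a pooling term added, the pairwise network of [1] escapes both lower bounds in four layers (Proposition 1).

All proofs are in the Appendix.

## 2 Preliminaries

**Random graph model.** A graphon is a symmetric measurable map $W:\mathcal X^2\to[0,1]$ on a standard probability space $(\mathcal X,\mu)$. A graph on $V=\{1,\dots,N\}$ is sampled by drawing $X_i\sim\mu$ independently, and then independent edges $A_{ij}=A_{ji}\sim\mathrm{Ber}(W(X_i,X_j))$ for $i<j$. There are no loops or node attributes.

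An SBM is a graphon on a finite set of *blocks*, each of positive mass. We write $W_x=W(x,\cdot)$. Norms and inner products of functions are those of $L^2(\mu)$.

### 2.1 Labeled message-passing neural networks

**Definition 1 (Labeled MPNN).** A labeled MPNN $\Theta$ of depth $T\ge1$ consists of Lipschitz maps $(\Phi^{(t)},\Xi^{(t)},\Psi^{(t)})_{t\le T}$ between Euclidean spaces and a Lipschitz link function $\eta$ with values in $[0,1]$. For $i\ne j$ and $v\in V'=V\setminus\{i,j\}$, set $f_v^{(0)}=(A_{iv},A_{jv})$ and

$$m_v^{(t)}=\frac1N\sum_{w\in V'}A_{vw}\Phi^{(t)}(f_v^{(t-1)},f_w^{(t-1)}),\qquad P^{(t)}=\frac1N\sum_{w\in V'}\Xi^{(t)}(f_w^{(t-1)}),$$

$$f_v^{(t)}=\Psi^{(t)}(f_v^{(t-1)},m_v^{(t)},P^{(t)}).$$

The prediction is $\Theta_A(i,j)=\eta(P^{(T)})$.

Depth is counted after the labels have reached the neighbors of $i$ and $j$. Each node can store its two initial bits and all pooled vectors $P^{(t)}$. The definition therefore includes aggregation at the endpoints, messages from the endpoints at full strength, and global readouts in every layer. Aggregation is the $N$-normalized sum used in [1]. We do not treat max aggregation or sort pooling.

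### 2.2 Continuous labeled message-passing neural networks

**Definition 2 (Continuous labeled MPNN).** For $x,y\in\mathcal X$, let $\mu_{xy}$ be the law of $\hat v=(v,\alpha,\alpha')$. Here $v\sim\mu$, and given $v$ the bits $\alpha\sim\mathrm{Ber}(W(x,v))$ and $\alpha'\sim\mathrm{Ber}(W(y,v))$ are independent. Set $f^{(0)}(\hat v)=(\alpha,\alpha')$ and

$$m^{(t)}(\hat v)=\int W(v,w)\Phi^{(t)}\big(f^{(t-1)}(\hat v),f^{(t-1)}(\hat w)\big)\,d\mu_{xy}(\hat w),\qquad P^{(t)}=\int\Xi^{(t)}(f^{(t-1)})\,d\mu_{xy}.$$

Update by $\Psi^{(t)}$ as before, and put $\Theta_W(x,y)=\eta(P^{(T)})$. The *risk at the query* $x$ is

$$R_W(\Theta,x)=\int\big(\Theta_W(x,y)-W(x,y)\big)^2\,d\mu(y).$$

## 3 Size-stability of labeled networks and its limits

### 3.1 Convergence as the test graph grows

**Theorem 1 (OOD convergence).** Fix a labeled MPNN $\Theta$, for example one learned from training graphs. There is a constant $C_\Theta$ such that, for every graphon, every $p\in(0,1)$ and an independent test graph on $N\ge4$ nodes, with probability at least $1-p$,

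$$\max_{i\ne j}|\Theta_A(i,j)-\Theta_W(X_i,X_j)|\le C_\Theta\sqrt{\log(N/p)/N}.$$

Thus $R_W(\Theta,x)$ is the error that remains on large test graphs when a node at $x$ is scored against all candidate partners.

### 3.2 A guarantee for every graphon

Let $\mu_\rho(x)=\mu\{z:2\|W_z-W_x\|\le\rho\}$.

**Theorem 2 (Upper bound).** For every $T\ge1$ and $\beta>0$ there is a depth-$T$ labeled MPNN $\Theta^\beta$ such that, for all $W$, $x$ and $\rho\ge0$,

$$R_W(\Theta^\beta,x)\le R_T^*+\rho+\frac{\log(1/\mu_\rho(x))}{2\beta}.$$

Consequently, for every graphon, $\limsup_{\beta\to\infty}R_W(\Theta^\beta,x)\le R_T^*$ for almost every $x$. The same bound holds for the risk averaged over $x$.

The network does not depend on $W$. Its only parameter $\beta$ is the inverse temperature of an attention step.

### 3.3 The hardness of OOD link prediction with labeled networks

**Theorem 3 (Two layers reveal one coin toss).** Let $T\ge1$, $n=\lfloor T/2\rfloor$ and $\varepsilon\in(0,1)$. Let $\pi$ be a finitely supported law on $[-1,1]$. There are an SBM $W$ with entries in $(0,1)$, a block $x$, a set $Y$ of blocks with $\mu(Y)=1-\varepsilon$, and functions $\theta$, $B=(B_1,\dots,B_n)$ and $h$ on $Y$ with the following properties under $\mu(\cdot\mid Y)$.

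(a) We have $\theta\sim\pi$ and $W(x,y)=\frac12+\frac{1-\varepsilon}2\theta(y)$.

(b) Given $\theta$, the $B_t$ are independent signs with mean $\theta$. Given $B$, the variable $h$ is independent of $\theta$.

(c) There is a set $Y_0\subseteq Y$ of probability at least $1-\varepsilon$ on which, for every depth-$T$ labeled MPNN, $\Theta_W(x,y)$ is a function of $h(y)$.

On almost all candidates, the network therefore knows no more than $n$ coin tosses. Choosing the least favorable prior of Hodges and Lehmann [6] gives the main result.

**Corollary 1 (Exact OOD error).** For every $T\ge1$,

$$\sup_{W\ \mathrm{SBM}}\ \inf_{\Theta\text{ of depth }T}\ \max_x R_W(\Theta,x)=\frac1{4\big(1+\sqrt{\lfloor T/2\rfloor}\big)^2}.$$

The network is chosen after the SBM, so more training data cannot remove this error. For example, the optimal worst-case root mean squared error first reaches $0.1$ at depth $32$, and $0.05$ at depth $162$.

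Another prior extends the failure in [1, Corollary 2] from node embeddings to labeled networks.

**Corollary 2.** For every $T\ge1$ and $\varepsilon\in(0,1)$, some SBM has blocks $x,y,y'$ with $W(x,y)\le\varepsilon$ and $W(x,y')\ge1-\varepsilon$ such that $\Theta_W(x,y)=\Theta_W(x,y')$ for every depth-$T$ labeled MPNN.

The construction hides $x$ in a nested sequence of heavier groups of blocks. The average centered row of the $t$-th group is proportional to $B_t$, and passing to the next group takes two layers. The harder task is to neutralize the label on $y$, since $y$ ranges over almost the whole graph. We do this with a secret-sharing gadget.

The block $x$ has very small mass. A polynomial obstruction remains when both endpoints are random.

**Theorem 4 (Random pairs).** There is an absolute constant $c>0$ such that, for every $T\ge1$, some smooth graphon on a sphere, with values in $[\frac14,\frac34]$, satisfies

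$$\int R_W(\Theta,x)\,d\mu(x)\ge cT^{-3}$$

for every depth-$T$ labeled MPNN.

## 4 Pairwise message passing and its advantage

Let $c_W(x,y)=\langle W_x,W_y\rangle$. The continuous pairwise network of [1] starts from $f\equiv1$. Each layer updates $f(x,y)$ using

$$\frac1{2c_W(x,y)}\int\Big[W(y,z)\Phi\big(f(x,y),f(x,z)\big)+W(x,z)\Phi\big(f(x,y),f(y,z)\big)\Big]d\mu(z).$$

Call it *pooled* if the update also receives this expression with the two factors $W$ in the integrand replaced by $1$. This is the analogue of $P^{(t)}$.

**Proposition 1.** Let $W$ be continuous on a compact metric space, with $\mu$ of full support and $c_W>0$. Four-layer pooled continuous pairwise networks with Lipschitz maps approximate $W$ uniformly to any accuracy. If $W$ is an SBM, one of them equals $W$.

This applies to the examples in Theorems 3 and 4. Communication between different pairs therefore gives an advantage that no fixed depth of labeling matches.

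## 5 Further Related Work

The closest positive result is due to Chung, Saberi and Austern [7]. Their linear GNN estimates link probabilities consistently once its depth is about the number of distinct nonzero eigenvalues of $W$. Their analysis also covers sparse graphs, and their lower bound concerns unlabeled GCNs. The depth in Theorem 2 is independent of the spectrum, and Theorem 3 covers arbitrary nonlinear labeled networks.

Keriven, Bietti and Vaiter [8] prove convergence for GNNs with node identifiers, and universality for node and graph tasks on particular model families. Nerem et al. [9] show that random-feature MPNNs are not size-uniformly universal. The expressivity theory of labeled networks [3, 5] concerns which links of finite graphs can be distinguished. We know of no earlier exact relation between depth and link prediction error.

Several tools are borrowed:

- Theorem 1 follows the standard concentration argument [1, 10].
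- Theorem 2 adapts Frank–Wolfe greedy approximation (see [11]), using the shrinkage weights of [6].
- Theorem 3 is inspired by the simplex lower bound for Frank–Wolfe [11] and the tridiagonal chains of first-order optimization [12]. Its Lemma 1 is a form of bounded indistinguishability [13].
- Theorem 4 combines the classical reduction to Krylov subspaces [14] with a Cramér–Rao argument.
- Proposition 1 implements a variant of neighborhood smoothing [15].

## 6 Conclusions

Labeled GNNs can perform the OOD task of [1] on every graphon. However, guaranteeing squared error $\varepsilon$ for every query on every SBM requires depth $(1+o(1))/(2\varepsilon)$, and this depth suffices. For uniformly random pairs, our bounds place the optimal error between orders $T^{-3}$ and $T^{-1}$. That exponent remains open.

# Appendix

Appendices A and B prove convergence and the upper bound. Appendix C constructs the hard SBM and proves both corollaries. Appendices D and E treat random pairs and pairwise message passing.

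## A Proof of Theorem 1

All continuous features and messages are bounded by a constant depending only on $\Theta$. Fix $i\neq j$ and put $\hat X_v=(X_v,A_{iv},A_{jv})$. Given $X_i,X_j$, these variables are i.i.d. with law $\mu_{X_iX_j}$.

Given also $\hat X_v$, the terms

$$A_{vw}\Phi^{(t)}\big(f^{(t-1)}(\hat X_v),f^{(t-1)}(\hat X_w)\big),\qquad w\notin\{i,j,v\},$$

are i.i.d. and bounded, with mean $m^{(t)}(\hat X_v)$. The pooled terms are likewise i.i.d. with mean $P^{(t)}$.

Apply Hoeffding's inequality and a union bound over $i,j,v$, layers and coordinates. With probability at least $1-p$, all these normalized sums are within $\Delta=O_\Theta(\sqrt{\log(N/p)/N})$ of their continuous values. The omitted indices contribute only $O_\Theta(1/N)$.

Let $E_t$ be the largest difference between $f_v^{(t)}$ and $f^{(t)}(\hat X_v)$. Then $E_0=0$. By Lipschitz continuity, both $E_t$ and the error in $P^{(t)}$ are $O_\Theta(E_{t-1}+\Delta)$. Iterating and applying $\eta$ proves the claim. ∎

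## B Proof of Theorem 2

For $T=1$, predict $\frac12$. Otherwise let $n=\lfloor T/2\rfloor$, $\lambda=1/(n+\sqrt n)$, $S=2W-1$ and $s=S_x$. For $t=1,\dots,n$ define

$$v_t=(1-(n-t)\lambda)s-\lambda\sum_{k<t}b_k,\qquad \sigma_t(z)=\langle S_z,v_t\rangle,\qquad b_t=\frac{\int S_z\,e^{\beta\sigma_t(z)}d\mu(z)}{\int e^{\beta\sigma_t}d\mu}.$$

The prediction is $\frac12+\frac\lambda2\sum_t b_t(y)$. Note that $|b_t|\le1$, $n\lambda\le1$ and $|v_t|\le2$.

*Implementation.* Integration against $S$ is twice the neighbor aggregate minus the pooled aggregate.

Layer $2t-1$ computes $\sigma_t$. In its messages, $s(w)$ is replaced by $2\alpha-1$, which has conditional mean $s(w)$. Layer $2t$ computes $b_t$ at every node. It also obtains $b_t(y)$ by pooling $(2\alpha'-1)e^{\beta\sigma_t}$ and $e^{\beta\sigma_t}$. Earlier values are stored, and an odd final layer only passes them on.

All quantities are bounded and all denominators are at least $e^{-2\beta}$. The maps therefore have globally Lipschitz extensions that do not depend on $W$.

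*Error.* Let $\nu$ be the probability measure with $\mu$-density proportional to $e^{\beta\sigma_t}$. Since $\mathrm{KL}(\nu\|\mu)\ge0$,

$$\langle v_t,b_t\rangle=\int\sigma_t\,d\nu\ge\frac1\beta\log\int e^{\beta\sigma_t}d\mu\ge\langle v_t,s\rangle-\Delta,\qquad \Delta=2\rho+\frac1\beta\log\frac1{\mu_\rho(x)}.$$

The last step restricts the integral to $\{z:\|S_z-s\|\le\rho\}$.

Put $e_t=(1-(n-t)\lambda)s-\lambda\sum_{k\le t}b_k$. Then $e_t=v_t-\lambda b_t$ and $e_{t-1}=v_t-\lambda s$, so

$$\|e_t\|^2-\|e_{t-1}\|^2=-2\lambda\langle v_t,b_t-s\rangle+\lambda^2(\|b_t\|^2-\|s\|^2)\le2\lambda\Delta+\lambda^2(1-\|s\|^2).$$

Our choice of $\lambda$ gives $\|e_0\|^2=(1-n\lambda)^2\|s\|^2=n\lambda^2\|s\|^2$. Summing over $t$,

$$R_W(\Theta^\beta,x)=\tfrac14\|e_n\|^2\le\tfrac14n\lambda^2+\tfrac12\Delta=R_T^*+\tfrac12\Delta.$$

Finally, $L^2(\mu)$ is separable, so almost every $x$ has $\mu_\rho(x)>0$ for all $\rho>0$. Let $\beta\to\infty$ and then $\rho\to0$. The averaged statement follows from the reverse Fatou lemma. ∎

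## C Proofs for the hardness of link prediction

### C.1 Preparation

Fix $s\ge0$. A *word* is an element $u=(u_0,\dots,u_s)$ of $\{\pm1\}^{s+1}\cup\{\mathbf0\}$. Write $\mathbf1$ for the all-ones word.

**Lemma 1 (Secret sharing).** Let $D$ be a real random variable with finite range, and let $\varepsilon'>0$. There are a finite set $\mathcal A$, numbers $(d_a)_{a\in\mathcal A}$ and random words $\omega=(u_a)_{a\in\mathcal A}$, jointly distributed with $D$, such that:

(i) For $a\ne b$, the pair $(u_a,u_b)$ is independent of $D$, and its law is invariant under negating any single letter. All the $u_a$ have the same law.

(ii) Given any value of $D$, with probability at least $1-\varepsilon'$ the outcome is *good*. This means that, for some index $a$ with $d_a=D$, we have $u_a=\mathbf1$ and all other words are $\mathbf0$.

*Proof.* For an integer $L\ge3$, define laws $p_0$ on $\{0,L\}$ and $p_1$ on $\{1,2L\}$ by

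$$p_0(L)=\frac2{L+1},\qquad p_1(2L)=\frac{L-1}{(L+1)(2L-1)}.$$

Both have mean $m=2L/(L+1)$ and second moment $2L^2/(L+1)$. Their common variance $\sigma^2$ exceeds $m$. For a large integer $L'$, let $C\in\{0,L'\}$ be random with mean $\sigma^2-m$.

Take $M=2^{s+1}(2L+L')$ and $\mathcal A=\mathrm{range}(D)\times[M]$. Let $d_a$ be the first coordinate of $a$. Given $D$, fill the groups $\{d\}\times[M]$ independently as follows.

Draw a copy of $C$ and independent counts $k_v$, one for each nonzero word $v$. Use $p_1$ if $d=D$ and $v=\mathbf1$, and use $p_0$ otherwise. Place $\kappa_v=k_v+C$ copies of each $v$, pad with zero words, and shuffle uniformly.

For two positions in one group and nonzero words $v,v'$,

$$\Pr(u_a=v,u_b=v'\mid D)=\frac{\mathbb E[\kappa_v(\kappa_{v'}-1_{v=v'})\mid D]}{M(M-1)}=\frac{\sigma^4+\operatorname{Var}C}{M(M-1)}.$$

Here we used $\mathbb E[\kappa_v\mid D]=\sigma^2$. When $v=v'$, this mean cancels the extra variance $\sigma^2$ of $k_v$. Also $\Pr(u_a=v\mid D)=\sigma^2/M$.

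These formulas determine the law of the pair, including its zero words, and they do not involve $D$, $v$ or $v'$. Together with the conditional independence of the groups, this proves (i).

The outcome is good when every copy of $C$ is $0$, the single $p_1$-count is $1$, and all other counts are $0$. Taking $L$ large and then $L'$ large proves (ii). ∎

Now regard $D$ and the letters $u_{a,j}$ as functions of the outcome. The next lemma cancels the correlation $D(y)D$ that a label on $y$ would expose.

**Lemma 2 (Cancellation).** There are $\Gamma>0$ and a finite list $\mathcal H$ of linear combinations of $D$ and the last letters $(u_{a,s})_{a\in\mathcal A}$ with the following property. Put

$$g_{a,j}=\sqrt{\Gamma\,2^{s-1-j}}\,(2u_{a,j}-u_{a,j+1}),\qquad 0\le j<s.$$

For every good outcome $y$ with index $a$, and every $0\le t\le s$,

$$D(y)D+\sum_{g\in\mathcal H}g(y)g+\sum_{j=t}^{s-1}g_{a,j}(y)g_{a,j}=\Gamma\,2^{s-t}u_{a,t}.\tag{1}$$

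*Proof.* Let $G=\sum_b d_bu_{b,s}$ and $\Gamma=1+2\sum_b d_b^2$. Treating $D$ and the $u_{b,s}$ as free variables, consider the quadratic form

$$2(G-D)^2+\Gamma\sum_b u_{b,s}^2-D^2=(2G-D)^2+\Big(\Gamma\sum_b u_{b,s}^2-2G^2\Big).$$

It is nonnegative by Cauchy–Schwarz, so it equals $\sum_{g\in\mathcal H}g^2$ for some linear forms $g$. Polarize this identity and evaluate one argument at $y$. Since $G(y)=D(y)$ and $u_{b,s}(y)=1_{b=a}$,

$$D(y)D+\sum_{g\in\mathcal H}g(y)g=\Gamma u_{a,s}.$$

The remaining sum in (1) telescopes:

$$\Gamma\sum_{j=t}^{s-1}2^{s-1-j}(2u_{a,j}-u_{a,j+1})=\Gamma(2^{s-t}u_{a,t}-u_{a,s}).\qquad∎$$

### C.2 The block model

There are two kinds of blocks, called columns and rows.

**Columns.** Draw $\theta\sim\pi$, and then conditionally independent signs $B_1,\dots,B_n$ with mean $\theta$. Put $B_0=0$, $B_{n+1}=\theta$ and

$$D_s=B_{s+1}-B_s,\qquad 0\le s\le n.$$

Given $(\theta,B)$, draw $\omega_0,\dots,\omega_n$ independently. Here $\omega_s=(u^s_a)_a$ has the conditional law given $D_s$ from Lemma 1, with parameters $s$ and $\varepsilon'=\varepsilon/(n+1)$.

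Let $Y$ be the finite support of $w=(\theta,B,\omega_0,\dots,\omega_n)$. Let $Y_0$ be the set on which all $n+1$ gadgets are good, and define

$$h=(B,\omega_0,\dots,\omega_{n-1}).$$

Then $\Pr(Y_0)\ge1-\varepsilon$. Property (b) holds because $D_0,\dots,D_{n-1}$ are functions of $B$.

The *directions of gadget $s$* are the following functions on $Y$: $D_s$, the members of $\mathcal H_s$, and all the $g^s_{a,j}$ from Lemma 2. We treat them as an indexed list, allowing repetitions. Give $g^s_{a,j}$ the *level* $\ell=j$, and give the other directions of gadget $s$ the level $\ell=s$.

**Rows.** Fix a small $\delta>0$. Draw independent variables $I_0,\dots,I_n\sim\mathrm{Ber}(\delta)$ and put $J_t=\prod_{j<t}I_j$. For each direction $g$ other than the $D_s$, independently draw $\gamma_g\in\{0,\sqrt2,-\sqrt2\}$ with probabilities $\frac12,\frac14,\frac14$. Let $Z$ be the support of $z=(I,\gamma)$.

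With $\nu_s=\delta^{s+1}/(1-\delta)$, define

$$\xi_{D_s}=J_s\frac{I_s-\delta}{1-\delta},\qquad \xi_g=J_{\ell(g)}\sqrt{\nu_s\delta^{-\ell(g)}}\;\gamma_g\quad\text{for the other directions of gadget }s.$$

Summing over all directions, put

$$K(z,w)=\sum_g\xi_g(z)g(w).$$

If $t$ is the first index with $I_t=0$, then $\sum_s\xi_{D_s}D_s=B_t-\frac\delta{1-\delta}D_t$. If there is no such index, this sum is $\theta$. All other coefficients are $O(\sqrt\delta)$, and the directions were fixed before $\delta$. We can therefore choose $\delta$ so that $(1-\varepsilon)|K|<1$ everywhere.

**The SBM.** Let $\mathcal X=Z\sqcup Y$ and $\mu=\varepsilon\,\mathrm{Law}(z)+(1-\varepsilon)\,\mathrm{Law}(w)$. Set $W=\frac12$ on $Z^2$ and on $Y^2$, and

$$W(z,w)=W(w,z)=\tfrac12+\tfrac{1-\varepsilon}2K(z,w).$$

Let $x$ be the row with all $I_s=1$ and all $\gamma_g=0$. Then $K(x,\cdot)=\theta$, which gives (a).

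### C.3 What the network can see

Fix $y\in Y_0$, with indices $a_0,\dots,a_n$. Give $g^s_{a_s,j}$ the *time* $\tau=j$, and give every other direction of gadget $s$ the time $\tau=s$. Always $\ell(g)\le\tau(g)$. Strict inequality occurs only for $g^s_{b,j}$ with $b\ne a_s$, and these directions vanish at $y$.

For $0\le t\le n$, define the *records*

$$r_t(z)=\big((I_s)_{s<t},\ (\gamma_g)_{\tau(g)<t}\big),$$

$$q_t(w)=\big(B_1,\dots,B_t,\ \omega_0,\dots,\omega_{t-1},\ (u^s_{a_s,j})_{0\le j\le t\le s\le n}\big).$$

Each record determines its predecessors. The partial sum

$$K_t(z,w)=\sum_{\tau(g)<t}\xi_g(z)g(w)$$

is a function of $r_t(z)$ and $q_t(w)$. Below, $\mathbb E_z$ and $\mathbb E_w$ refer to the row and column laws.

**Lemma 3.** For $0\le t\le n$ and every column $w$,

$$\mathbb E_z[K(z,w)\mid r_t]=K_t(z,w),\tag{2}$$

$$\mathbb E_z[K(z,y)K(z,w)\mid r_t]=K_t(z,y)K_t(z,w)+\frac{J_t}{\delta^t}\sum_{s=t}^n\nu_s\Gamma_s2^{s-t}u^s_{a_s,t}(w).\tag{3}$$

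For $0\le t<n$ and every row $z$,

$$\mathbb E_w[K(z,w)\mid\theta,q_t]=\mathbb E_w[K_{t+1}(z,w)\mid\theta,q_t].\tag{4}$$

*Proof.* Given $r_t$, the coefficients $\xi_g$ with $\tau(g)\ge t$ are centered. This proves (2).

They are also conditionally orthogonal. A product of two distinct such coefficients either contains an independent centered factor $\gamma_g$, or has the form $\xi_{D_s}\xi_{D_{s'}}$ with $t\le s<s'$. In the latter case it contains the independent centered factor $I_{s'}-\delta$.

Suppose $g$ belongs to gadget $s$, with $\tau(g)\ge t$ and $g(y)\ne0$. Then $\ell(g)=\tau(g)\ge t$, and $\mathbb E[J_{\ell(g)}\mid r_t]=J_t\delta^{\ell(g)-t}$. Hence

$$\mathbb E[\xi_g^2\mid r_t]=J_t\delta^{-t}\nu_s.$$

This includes $g=D_s$, because $(I_s-\delta)/(1-\delta)$ has variance $\delta/(1-\delta)$. Applying (1) to each gadget $s\ge t$ gives (3).

For (4), take a direction with $\tau(g)\ge t+1$. It belongs to a gadget $s\ge t+1$, and is a linear combination of $D_s$ and of letters $u^s_{b,j}$ not listed in $q_t$.

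By Lemma 1(i) and the conditional independence of the gadgets, the collection consisting of $(u^k_{a_k})_{k\ge t}$ and any one word $u^s_b$ is independent of $(\theta,B,\omega_0,\dots,\omega_{t-1})$. Its law is invariant under negating any single letter. Thus each unlisted letter has mean zero given $(\theta,q_t)$.

The same independence, and the fact that $\omega_0,\dots,\omega_{t-1}$ are generated from $B_1,\dots,B_t$, give

$$\mathbb E[D_s\mid\theta,q_t]=\mathbb E[B_{s+1}-B_s\mid\theta,B_1,\dots,B_t]=\theta-\theta=0.$$

So $\mathbb E[g\mid\theta,q_t]=0$, which proves (4). ∎

### C.4 Proof of Theorem 3

Only (c) remains. Two columns in $Y_0$ with the same $h$ have the same indices $a_0,\dots,a_{n-1}$. They may have different $a_n$, but changing $a_n$ only renames coordinates of the records. By Lemma 1(i) and the definitions, the following objects depend on $y$ only through $h(y)$:

- the laws of $r_n$ and of $(\theta,q_n)$;
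- the maps from records to their predecessors;
- the expression for each $K_t$ in terms of records;
- the record of $y$ itself, which is $q_n(y)=(h(y),\mathbf1)$.

For $0\le k\le2n$, define the *state at layer $k$* of $\hat v=(v,\alpha,\alpha')$ to consist of its side, its two bits and a record. The record is $r_{\lceil k/2\rceil}(v)$ for a row and $q_{\lfloor k/2\rfloor}(v)$ for a column.

*Claim 1. The law of the layer-$k$ state under $\mu_{xy}$ depends only on $h(y)$.*

On rows, $\alpha$ is an independent fair bit. Given $r_t$, the bit $\alpha'$ has mean $\frac12+\frac{1-\varepsilon}2K_t(z,y)$ by (2). On columns, $\alpha'$ is an independent fair bit, and $\alpha$ has conditional mean $\frac12+\frac{1-\varepsilon}2\theta$. The claim follows from the list above.

*Claim 2. For $1\le k\le2n$, the measure*

$$\int W(v,w)\,1\{\text{the layer-}(k-1)\text{ state of }\hat w\text{ lies in }\cdot\,\}\,d\mu_{xy}(\hat w)$$

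*depends only on $h(y)$ and on the side and layer-$k$ record of $v$.*

Senders on the same side as $v$ have weight $\frac12$, so Claim 1 covers them. For the opposite side there are two cases.

- Suppose $v$ is a column with record $q_t$. The sending rows have record $r_t$. For prescribed bits, the weight of a sender $z$ is a fixed linear combination of $1$, $K(z,v)$, $K(z,y)$ and $K(z,v)K(z,y)$. By (2) and (3), its conditional mean given $r_t$ is determined by $r_t$, $q_t(v)$ and $h(y)$.
- Suppose $v$ is a row with record $r_{t+1}$, so that $t<n$. The sending columns have record $q_t$. For prescribed bits, the weight of a sender $w$ is $\frac12+\frac{1-\varepsilon}2K(v,w)$ times a function of $\theta(w)$. By (4), we may replace $K$ with $K_{t+1}$, which depends on $v$ only through $r_{t+1}(v)$.

This proves Claim 2.

We now show by induction that, for $k\le2n$, $f^{(k)}$ is a function of $h(y)$ and the layer-$k$ state. This is true for $k=0$. In the induction step, Claim 1 determines $P^{(k)}$ and Claim 2 determines $m^{(k)}$. The previous feature is determined because each state determines its predecessor.

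Since $T-1\le2n$, Claim 1 shows that $P^{(T)}=\int\Xi^{(T)}(f^{(T-1)})\,d\mu_{xy}$ depends only on $h(y)$. So does the prediction. ∎

### C.5 Proofs of the corollaries

*Corollary 1.* The upper bound is Theorem 2 with $\rho=0$ and $\beta\to\infty$.

For the lower bound, Theorem 3 says that on $Y_0$ the prediction agrees with a $[0,1]$-valued function of $h$. By (b), no function of $h$ estimates $\theta$ better than $\mathbb E[\theta\mid B]$. Squared errors are at most $1$, so

$$R_W(\Theta,x)\ge(1-\varepsilon)\Big(\tfrac{(1-\varepsilon)^2}4\,\mathbb E\operatorname{Var}(\theta\mid B)-\varepsilon\Big).$$

If $n=0$, take $\theta$ uniform on $\{\pm1\}$, so that $\frac14\operatorname{Var}\theta=R_1^*$.

If $n\ge1$, first take $(1+\theta)/2\sim\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$. The beta-binomial posterior gives

$$\tfrac14\,\mathbb E\operatorname{Var}(\theta\mid B)=\frac1{4(\sqrt n+1)}\cdot\frac{\sqrt n}{\sqrt n+n}=R_T^*.$$

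The left side depends only on the first $n+2$ moments of $\theta$, because $\Pr(B=b\mid\theta)$ is a polynomial of degree $n$. Gaussian quadrature supplies a finitely supported $\pi$ on $[-1,1]$ with the same moments. Letting $\varepsilon\to0$ finishes the proof. ∎

*Corollary 2.* Take $\pi$ uniform on $\{\pm(1-\varepsilon)\}$. Fix any value of $B$ and good outcomes $\omega_0,\dots,\omega_{n-1}$ of positive conditional probability. Both values of $\theta$ remain possible, and each can be completed by a good $\omega_n$. The two resulting columns lie in $Y_0$ and have the same $h$. Their link probabilities with $x$ are $\frac12\pm\frac12(1-\varepsilon)^2$. ∎

## D Proof of Theorem 4

*The graphon.* Let $M=2T$. Bernstein's inequality states that $|Q'(0)|\le M\max_{[-1,1]}|Q|$ for every polynomial $Q$ of degree at most $M$. By duality and Carathéodory's theorem, there are at most $M+2$ points $\lambda_l\in[-1,1]$ and weights $a_l$ such that $Q'(0)=\sum_la_lQ(\lambda_l)$ for all such $Q$, with $\sum_l|a_l|\le M$. In particular,

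$$\sum_la_l\lambda_l=1,\qquad\sum_la_l\lambda_l^j=0\quad(2\le j\le M).\tag{5}$$

Put $d_l=6+\lfloor|a_l|\rfloor$, $r=\sum_ld_l\le13M$ and $\Lambda=\bigoplus_l\lambda_lI_{d_l}$. On the unit sphere of $\mathbb R^r$ with uniform measure, let

$$W(x,y)=\tfrac12+\tfrac14x^\top\Lambda y.$$

*What the network can see.* Let $U_t$ be the list $(\Lambda^jx,\Lambda^jy)_{1\le j\le t+1}$. We claim that $f^{(t)}(\hat v)$ is a function of the bits, the inner products of $v$ with $U_t$, and the Gram matrix of $U_t$.

This holds for $t=0$. For the induction step, fix the receiver's feature and average over the sender's bits. The message becomes a function $\phi(w)$ of the inner products of $w$ with $U_t$.

By rotation invariance, $\int\phi\,d\mu$ is determined by this function and the Gram matrix. For each coordinate of $\phi$, the vector $\int w\phi(w)\,d\mu(w)$ is a linear combination of $U_t$, with coefficients determined by the same data. Multiplying by $v^\top\Lambda$ produces only inner products of $v$ with $U_{t+1}$. Pooling is the same calculation without the factor $W(v,w)$. This proves the claim.

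The prediction $F=\Theta_W(x,y)$ is therefore a function of the Gram matrix of $U_{T-1}$. Its entries are $x^\top\Lambda^jx$, $y^\top\Lambda^jy$ and $x^\top\Lambda^jy$ for $2\le j\le M$.

*The error.* Draw $x,y$ independently, and let $x_l,y_l$ be their components in $\mathbb R^{d_l}$. Condition on all their norms, and put $\varrho_l=\|x_l\|\|y_l\|$. The variables $\zeta_l=\langle x_l,y_l\rangle$ are then independent, with compactly supported $C^1$ densities

$$p_l(\zeta)\propto(1-\zeta^2/\varrho_l^2)_+^{(d_l-3)/2}.$$

Let $H=-\sum_la_l\,p_l'(\zeta_l)/p_l(\zeta_l)$. Since $x^\top\Lambda^jy=\sum_l\lambda_l^j\zeta_l$, equation (5) shows that $F$ is constant along lines in the direction $(a_l)_l$. Along the same lines, $W$ has derivative $\frac14$. Integrating along these lines gives $\mathbb E[FH]=0$ and $\mathbb E[WH]=\frac14$.

Beta integrals give the Fisher information $\frac{(d_l-2)(d_l-3)}{(d_l-5)\varrho_l^2}$ for $p_l$, and $\mathbb E\varrho_l^{-2}=\big(\frac{r-2}{d_l-2}\big)^2$. The summands of $H$ are conditionally independent and centered, and $d_l-5\ge|a_l|$. Therefore

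$$\mathbb EH^2\le r^2\sum_l\frac{a_l^2}{d_l-5}\le r^2M\le169M^3.$$

Cauchy–Schwarz now gives $\mathbb E(W-F)^2\ge1/(16\cdot169M^3)$. ∎

## E Proof of Proposition 1

Write $c=c_W$, and let $W^k$ be the kernel of the $k$-th operator power of $W$. For a stored symmetric feature $F$, a pooled layer can compute

$$\mathcal LF=\frac{WF+FW}{2c},\qquad\bar{\mathcal L}F(x,y)=\frac{\int\big(F(x,z)+F(y,z)\big)\,d\mu(z)}{2c(x,y)}.$$

Here $WF$ and $FW$ are operator products. All operations with $c$ below are pointwise. Earlier features are retained, and the four layers act as follows.

1. Compute $\bar{\mathcal L}1=1/c$, and hence $c$.
2. Compute $c\,\mathcal Lc=W^3$ and $2c\,\bar{\mathcal L}(c^2)=\|c_x\|^2+\|c_y\|^2$.
3. Compute $c\,\mathcal LW^3=W^4=\langle c_x,c_y\rangle$. This gives $\Delta(x,y)=\|c_x-c_y\|^2$ and $\kappa=(b-\Delta)_+$, for a parameter $b>0$.
4. Output

$$\frac{\mathcal L\kappa}{\bar{\mathcal L}\kappa}(x,y)=\frac{\int\big[W(y,z)\kappa(x,z)+W(x,z)\kappa(y,z)\big]d\mu(z)}{\int\big[\kappa(x,z)+\kappa(y,z)\big]d\mu(z)}.$$

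All denominators are positive and continuous on a compact set, so the maps can be chosen Lipschitz. The output differs from $W(x,y)$ by at most

$$e(b)=\sup\{\|W_v-W_z\|_\infty:\Delta(v,z)\le b\}.$$

If $\Delta(v,z)=0$, continuity and full support give $c_v=c_z$ everywhere. Then

$$\|W_v-W_z\|^2=c(v,v)-c(z,v)-c(v,z)+c(z,z)=0,$$

so $W_v=W_z$ everywhere. By compactness, $e(b)\to0$ as $b\to0$. If $\mathcal X$ is finite, then $e(b)=0$ for all sufficiently small $b$. ∎
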